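# Minimax Optimality of Variational Bayes for Detection and Dimensionality Recovery under Dependent Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Bayesian (VB) method is usually justified as an approximation to Bayesian inference. In PCA, however, it discards components that are detectable under independent noise. We show that its free energy gives the exact asymptotic limit of a different problem, in which the noise is sub-Gaussian with *arbitrary dependence*. We consider matrices and tensors generated by any square-integrable function of independent latent variables, with signal energy proportional to the side length. If a bound on the noise level is known, the decrease in free energy at the global optimum of a mean-field empirical VB method is the optimal minimax error exponent for detection. For bounded functions, it also determines the exact threshold for perfect detection. For PCA with sublinear rank and a known noise bound, we prove that the truncation threshold of empirical VB is asymptotically the minimax threshold for dimensionality recovery. When the noise variance is estimated by local search and the aspect ratio is fixed, we find the critical ratio of noise power to sub-Gaussian level above which recovery remains guaranteed.

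## 1 Introduction

VB replaces the Bayes posterior by a factorized distribution. Nakajima, Tomioka, Sugiyama and Babacan [1] pointed out that, in matrix factorization, the two can be so different that closeness to Bayes is a doubtful explanation for the success of VB. They supported empirical VB (EVB) directly, by a sufficient condition for recovering the PCA dimensionality under independent noise (see also [2]).

Their analysis left a puzzle. For an $M\times M$ matrix with unit noise variance, the noise singular values end at $2\sqrt M$, whereas EVB truncates at about $2.216\sqrt M$. They concluded that EVB is inferior to a naive rule when the variance is known. They also asked how the independence constraint is related to sparsity.

Later theory has established convergence rates for VB [3, 4], conditions for accurate posterior approximation [5], and optimal label recovery in stochastic block models [6]. When signal and noise have comparable singular values, mean-field inference can instead be inaccurate [7]. These results do not identify a problem for which the VB free energy is the right answer in that regime.

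In this paper, we identify such a problem. We retain the sub-Gaussian tails of the noise and drop the independence of its entries.

* **General latent variable models (Theorem 1).** For a known noise level and signal energy proportional to the side length, the mean-field free energy gives the optimal error exponent for detection. This is an analogue of the Chernoff–Stein lemma [8]. It covers low-rank matrices and tensors with arbitrary square-integrable factors, block models, and nonlinear latent position models. For bounded models, no method detects perfectly below the VB threshold.
* **VB-PCA (Theorem 2).** For a known noise level and sublinear rank, the threshold of [1] is asymptotically minimax for dimensionality recovery, including its constant.
* **Unknown noise variance (Theorem 3).** For a fixed aspect ratio and sublinear rank, EVB with a local search for the variance recovers all components above its threshold, and no others, if the noise power exceeds an explicit fraction of the sub-Gaussian level. This fraction is sharp when sub-Gaussianity is required in rank-one directions.

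Several of our tools are known. Turning a free energy into a tail bound is the PAC-Bayesian argument, which has been applied to matrix and tensor norms in [9, 10, 11]. Dartois and McKenna [12] bound such norms through moments of random projections. Their upper bound for square matrices with independent entries evaluates to the same constant $2.216$, and the moment ratios in our Lemma 5 are those of their method. Larsson, Ramdas and Ruf [13] characterize the valid tests of sub-Gaussian hypotheses on the line. We also use the duality of Bobkov and Götze [14], and the conditioning argument of [15, 16] in the way it is used for mean-field bounds in [17]. The main contribution here is the converse: no statistic can guarantee more evidence than the mean-field free energy reports.

## 2 Formulation

In this section, we introduce the signal, the noise, and the VB method. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\gamma_h(\cdot)$ for the $h$-th largest singular value. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

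### 2.1 Latent Variable Models

We observe an $n_1\times\dots\times n_k$ array $V$, where $k\ge2$ is fixed. Let $N=\prod_jn_j$. The *large-scale limit* is $n\to\infty$ with $n_j/n\to\alpha_j\in(0,\infty)$.

Each index $i$ of each mode $j$ carries a latent variable $z_{j,i}\sim\mu_j$, and all these variables are independent. For a fixed $f\in L^2(\mu_1\otimes\dots\otimes\mu_k)$, the signal $X=X^f$ is

$$X_{i_1\dots i_k}=\sqrt{n/N}\;f(z_{1,i_1},\dots,z_{k,i_k}).\tag{1}$$

Thus $\mathbb E\|X\|^2=n\|f\|_2^2$. Probabilistic PCA corresponds to $k=2$, Gaussian $\mu_j$, and bilinear $f$.

We will use the following law of large numbers: for integrable $g$, the average of $g(z_{1,i_1},\dots,z_{k,i_k})$ over all indices converges to $\mathbb Eg$ in $L^1$. It follows from a variance bound for bounded $g$, and then by truncation.

### 2.2 Dependent Noise

We write $\mathcal E\in\mathcal N(\sigma)$ if

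$$\mathbb E\exp\langle T,\mathcal E\rangle\le\exp(\sigma^2\|T\|^2/2)\quad\text{for all arrays }T.\tag{2}$$

For matrices, we write $\mathcal E\in\mathcal N_1(\sigma)$ if (2) holds for all rank-one $T$. This larger class is the usual sub-Gaussian matrix model [18]. Neither class requires independence, and both contain $\mathcal E=0$. Until Section 4, we normalize $\sigma=1$.

A test $\varphi(V)\in[0,1]$ has worst-case errors

$$e_0(\varphi)=\sup_{\mathcal E\in\mathcal N(1)}\mathbb E\varphi(\mathcal E),\qquad e_1(\varphi)=\sup_{\mathcal E\in\mathcal N(1)}\mathbb E[1-\varphi(X+\mathcal E)],$$

where $\mathcal E$ is independent of the latent variables.

### 2.3 Variational Bayesian Approximation

VB uses the working model $V=U+{}$(independent standard Gaussian noise). Let $\pi$ be a prior and $r$ a trial distribution for the parameters of $U$. The free energy of the null model $U=0$, minus that of $r$, is the *gain*

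$$G(r,\pi\mid V)=\mathbb E_r\big[\langle U,V\rangle-\|U\|^2/2\big]-\mathrm{KL}(r\|\pi).\tag{3}$$

The exact Bayes factor is $Z_\pi(V)=\mathbb E_\pi\exp(\langle U,V\rangle-\|U\|^2/2)$. The Gibbs variational formula and Fubini's theorem give the following standard fact.

**Lemma 1** *For every $r$, we have $G(r,\pi\mid V)\le\log Z_\pi(V)$. If $\mathcal E\in\mathcal N(1)$, then $\mathbb EZ_\pi(\mathcal E)\le1$. For priors on rank-one matrices, $\mathcal E\in\mathcal N_1(1)$ suffices.*

To treat all $f$ with one method, we fit a latent block model [19]. It has independent labels $w_{j,i}\sim\pi_j$ in $\{1,\dots,K\}$, and

$$U_{i_1\dots i_k}=\theta(w_{1,i_1},\dots,w_{k,i_k}),\qquad\theta\in[-1,1]^{K^k}.$$

We take any $K=K_n\to\infty$ with $K^k\log n=o(n)$. Let $\Delta^{\rm MF}(V)$ be the supremum of (3) over the hyperparameters $(\pi_1,\dots,\pi_k,\theta)$ and the fully factorized distributions $r=\prod_{j,i}r_{j,i}$.

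## 3 Free Energy as the Optimal Error Exponent

In this section, we show that $\Delta^{\rm MF}$ attains the limit of detection under dependent noise.

### 3.1 Main Theorem

Define

$$\Gamma(f)=\sup\Big\{\tfrac12\mathbb E\big[\mathbb E[f(z_1,\dots,z_k)\mid w_1,\dots,w_k]^2\big]-\sum_j\alpha_j\mathsf I(z_j;w_j)\Big\}.\tag{4}$$

The supremum is over independent pairs $(z_j,w_j)$ with $z_j\sim\mu_j$ and finite-valued $w_j$. We call the conditional law of $w_j$ given $z_j$ a *channel*. Clearly $0\le\Gamma(f)\le\|f\|_2^2/2$.

**Theorem 1** *Let $f\in L^2$. In the large-scale limit, the following hold.*

*(a) There is a sequence $\epsilon_n=o(n)$, independent of $f$, such that*

$$\mathbb P(\Delta^{\rm MF}(\mathcal E)\ge t)\le e^{-t+\epsilon_n}\quad\text{for all }t\text{ and all }\mathcal E\in\mathcal N(1).\tag{5}$$

*For every $\eta>0$, uniformly over $\mathcal E\in\mathcal N(1)$,*

$$\mathbb P\big(\Delta^{\rm MF}(X+\mathcal E)\ge n(\Gamma(f)-\eta)\big)\to1.\tag{6}$$

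*Moreover, $\Delta^{\rm MF}(X)/n\to\Gamma(f)$ in probability.*

*(b) No test has a better exponent. For every $\varepsilon\in(0,1)$,*

$$-\frac1n\log\inf\{e_0(\varphi):e_1(\varphi)\le\varepsilon\}\to\Gamma(f).$$

*(c) If $f$ is bounded and $\Gamma(\lambda f)=0$ for some $\lambda>1$, then*

$$\liminf_n\inf_\varphi\big(e_0(\varphi)+e_1(\varphi)\big)>0.$$

For bounded $f$, let $\lambda_c=\sup\{\lambda\ge0:\Gamma(\lambda f)=0\}$. Perfect detection of $\lambda X$, meaning $e_0+e_1\to0$, is impossible for $\lambda<\lambda_c$. For $\lambda>\lambda_c$, it is achieved by comparing $\Delta^{\rm MF}(V)$ with any $t_n$ such that $\epsilon_n\ll t_n\ll n$. This test uses neither $f$ nor the $\mu_j$.

For example, let $f=\prod_jz_j$ with bounded, centered factors of unit variance. Then (4) gives

$$\lambda_c^2=\inf_{0<q_j\le1}\frac{2\sum_j\alpha_jR_j(1-q_j)}{\prod_jq_j}.$$

Here $R_j(D)$ is the rate–distortion function of $\mu_j$, that is, the infimum of $\mathsf I(z_j;w_j)$ over channels with mean squared error at most $D$.

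### 3.2 Least Favorable Noise

The converse rests on a noise distribution that imitates the signal. The following lemma shows that the cost of doing so is governed by a factorized problem, although its statement involves no factorization.

**Lemma 2** *There are events $\mathcal A_n$, determined by the latent variables, with $\mathbb P(\mathcal A_n)\to1$ and*

$$\log\mathbb E\big[1_{\mathcal A_n}e^{\langle T,X\rangle}\big]\le\|T\|^2/2+n\Gamma(f)+o(n)$$

*uniformly in $T$.*

(Proof) *Step 1: reduction to finite alphabets.* Fix $\eta>0$. Partition each latent space into finitely many cells of positive mass, at most $S$ in number, so that $g=\mathbb E[f\mid\text{cells}]$ satisfies $\|f-g\|_2\le\eta$. A channel from the cells is also a channel from $z_j$, with the same mutual information and with $\mathbb E[f\mid w]=\mathbb E[g\mid w]$. Regarding $g$ as a function of the cells, we therefore have $\Gamma(g)\le\Gamma(f)$.

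Put $\delta=n^{-1/4}$. Let $\mathcal A$ be the event that $\|X-X^g\|\le2\eta\sqrt n$ and that every cell $c$ of every mode $j$ has empirical frequency at most $\mu_j(c)/(1-\delta)$. Then $\mathbb P(\mathcal A)\to1$.

Let $\mu$ be the joint law of all latent variables. The Gibbs formula and the inequality $\langle T,x\rangle-\|T\|^2/2\le\|x\|^2/2$ give

$$\log\mathbb E[1_{\mathcal A}e^{\langle T,X\rangle}]-\tfrac12\|T\|^2\le\sup_{\nu(\mathcal A)=1}\big\{\tfrac12\|\mathbb E_\nu X\|^2-\mathrm{KL}(\nu\|\mu)\big\}.$$

On $\mathcal A$, we have $\|X^g\|^2\le n(1-\delta)^{-k}\|f\|_2^2$. Replacing $X$ by $X^g$ thus costs at most $(2\eta\|f\|_2+2\eta^2+o(1))n$. Replacing the latent variables by their cells can only decrease the KL divergence.

From now on, $z$ denotes the cell labels. It suffices to prove

$$\tfrac12\|\mathbb E_\nu X^g\|^2-\mathrm{KL}(\nu\|\mu)\le n\Gamma(g)+o(n),\tag{7}$$

uniformly over laws $\nu$ under which the frequency constraints hold almost surely. The lemma then follows by letting $\eta\to0$ slowly with $n$.

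*Step 2: reduction to product distributions.* Draw $z\sim\nu$ and, independently, uniform multi-indices $i^0,i^1,\dots$. Set

$$Y^t_j=z_{j,i^t_j},\qquad W_t=(i^s,Y^s)_{1\le s\le t},\qquad h_t=\sum_j\mathsf H(Y^0_j\mid i_j^0,W_t).$$

For each $j$, the collections $(i^{t+1}_l,Y^{t+1}_l)_{l<j}$ and $(i^0_l,Y^0_l)_{l<j}$ have the same joint law with $(i^0_j,Y^0_j,W_t)$. Since conditioning reduces entropy, the chain rule gives

$$h_{t+1}\le\mathsf H(Y^0\mid i^0,W_t).$$

Hence $h_t-h_{t+1}$ bounds the average KL divergence between the law of $Y^0$ given $(i^0,W_t)$ and the product of its $k$ marginals. As $0\le h_t\le k\log S$, some $t<\tau=\lceil\sqrt n\rceil$ satisfies $h_t-h_{t+1}\le k\log S/\tau$.

Put $W=W_t$. Let $\nu_W$ be the law of $z$ given $W$, and let $\nu_W^\otimes$ be the product of its single-variable marginals. By Pinsker's inequality,

$$\mathbb E_W\big\|\mathbb E_{\nu_W}X^g-\mathbb E_{\nu_W^\otimes}X^g\big\|^2\le2n\|g\|_\infty^2\,k\log S/\tau=o(n).$$

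Because $\|X^g\|\le\sqrt n\|g\|_\infty$, Jensen's inequality yields

$$\|\mathbb E_\nu X^g\|^2\le\mathbb E_W\|\mathbb E_{\nu_W^\otimes}X^g\|^2+o(n).$$

Since $\mu$ is a product distribution, we also have

$$\mathrm{KL}(\nu\|\mu)=\mathbb E_W\mathrm{KL}(\nu_W\|\mu)-\mathsf I(z;W)\ge\mathbb E_W\mathrm{KL}(\nu_W^\otimes\|\mu)-\tau k\log S.$$

It therefore remains to prove (7) with $\nu_W^\otimes$ in place of $\nu$.

*Step 3: construction of channels.* Let $\nu_{j,i}$ be the marginals of $\nu_W$. The frequency constraints imply $(1-\delta)n_j^{-1}\sum_i\nu_{j,i}\le\mu_j$. We can thus define a pair with $z_j\sim\mu_j$ by

$$\mathbb P(w_j=i,\ z_j=c)=(1-\delta)\nu_{j,i}(c)/n_j,\qquad i=1,\dots,n_j,$$

assigning the remaining mass $\delta$ to $w_j=0$. For these channels,

$$\mathsf I(z_j;w_j)\le\frac1{n_j}\sum_i\mathrm{KL}(\nu_{j,i}\|\mu_j)+\delta\log\frac1{\min_c\mu_j(c)},$$

$$\mathbb E\big[\mathbb E[g\mid w]^2\big]\ge\frac{(1-\delta)^k}{n}\|\mathbb E_{\nu_W^\otimes}X^g\|^2.$$

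All these quantities are bounded uniformly in $\nu$, $W$ and $n$. Since $\delta\to0$ and $n_j/n\to\alpha_j$, the definition (4) gives (7). ∎

**Lemma 3** *Suppose that $\mathbb E[1_{\mathcal A}e^{\langle T,X\rangle}]\le Ce^{\|T\|^2/2}$ for all $T$, where $C\ge1$. Then some $\mathcal E\in\mathcal N(1)$ satisfies*

$$\mathbb E\varphi(\mathcal E)\ge\frac{\mathbb E[1_{\mathcal A}\varphi(X)]}{8C}\quad\text{for every test }\varphi.$$

*In particular, $e_0(\varphi)\ge(\mathbb P(\mathcal A)-e_1(\varphi))/(8C)$.*

(Proof) Let $\mathcal E$ equal each of $\pm1_{\mathcal A}X$ with probability $1/(8C)$, and zero otherwise. Its moment generating function is $1+\psi(T)/(4C)$, where

$$\psi(T)=\mathbb E[1_{\mathcal A}(\cosh\langle T,X\rangle-1)]\le Ce^{\|T\|^2/2}.$$

We need $\psi(T)\le4C(e^{\|T\|^2/2}-1)$. For $\|T\|\ge1$, this follows from $\sqrt e>4/3$. For $0<\|T\|<1$, the power series of $\cosh$ gives

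$$\psi(T)\le\|T\|^2\psi(T/\|T\|)\le\sqrt e\,C\|T\|^2\le2C\|T\|^2,$$

which also suffices. The last claim follows by taking zero noise in the definition of $e_1$. ∎

### 3.3 Proof of Theorem 1

**Proof of (5).** We compare all hyperparameters with one prior $\bar\pi$. Under $\bar\pi$, the array $\theta$ is uniform on $[-2,2]^{K^k}$. In each mode, the vector of label counts is uniform, and the labels are uniform given their counts. This label distribution dominates $(n_j+1)^{-K}\pi_j^{\otimes n_j}$ for every $\pi_j$.

Given $(r,\pi_1,\dots,\pi_k,\theta)$, perturb each entry of $\theta$ independently and uniformly in $[-N^{-1/2},N^{-1/2}]$. The mean of $U$ is unchanged, and $\mathbb E\|U\|^2$ increases by $1/3$. Using the result as a trial distribution in Lemma 1, we obtain $\Delta^{\rm MF}(V)\le\log Z_{\bar\pi}(V)+\epsilon_n$, where

$$\epsilon_n=\tfrac16+K\sum_j\log(n_j+1)+K^k\log(2\sqrt N)=o(n).$$

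Markov's inequality proves (5).

**Proof of (6).** Fix channels $Q_j$ attaining (4) to within $\eta/2$, and put $\hat f(w)=\mathbb E[f\mid w]$. Take

$$r_{j,i}=Q_j(\cdot\mid z_{j,i}),\qquad\pi_j=\text{the law of }w_j,\qquad\theta=\sqrt{n/N}\,\hat f.$$

This choice is admissible for large $n$, because $K\to\infty$ and $n/N\to0$. By the law of large numbers,

$$\frac1nG(r,\pi\mid X)\to\mathbb E[f\hat f]-\tfrac12\mathbb E\hat f^2-\sum_j\alpha_j\mathsf I(z_j;w_j)\ge\Gamma(f)-\frac\eta2,$$

where we used $\mathbb E[f\hat f]=\mathbb E\hat f^2$. Adding the noise changes $G$ by $\langle\mathbb E_rU,\mathcal E\rangle$. By (2), its conditional second moment is at most $\|\mathbb E_rU\|^2\le n\|\hat f\|_\infty^2$. Chebyshev's inequality proves (6).

**The rest of (a), and (b).** By Lemma 2, Lemma 3 applies with $C=e^{n\Gamma(f)+o(n)}$. Apply it to the indicator of $\{\Delta^{\rm MF}\ge n(\Gamma(f)+\eta)\}$. Together with (5), it gives

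$$\mathbb P\big(\Delta^{\rm MF}(X)\ge n(\Gamma(f)+\eta)\big)\le\mathbb P(\mathcal A_n^c)+e^{-n\eta+o(n)}\to0.$$

With (6) for $\mathcal E=0$, this completes (a).

Lemma 3 also shows that $e_1(\varphi)\le\varepsilon$ implies $e_0(\varphi)\ge e^{-n\Gamma(f)-o(n)}$. Conversely, by (5) and (6), thresholding $\Delta^{\rm MF}$ at $n(\Gamma(f)-\eta)$ gives $e_1\to0$ and $e_0\le e^{-n(\Gamma(f)-\eta)+o(n)}$. This proves (b).

**Proof of (c).** We verify the assumption of Lemma 3 with a constant $C$ and with $\mathbb P(\mathcal A)\ge1/2$.

Lemma 2, applied to $\lambda f$, gives

$$\mathbb E[1_{\mathcal A_n}e^{\langle T,X\rangle}]\le\exp\big(\|T\|^2/(2\lambda^2)+o(n)\big).$$

For any fixed $c>0$ and large $n$, this is at most $e^{\|T\|^2/2}$ whenever $\|T\|^2\ge cn$. It remains to treat $\|T\|^2\le cn$ for a small $c$.

Constant channels show that $\mathbb Ef=0$. Let $g$ be a step approximation as in Lemma 2, and write

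$$f=(f-g)+g'+\sum_jg_j,\qquad g_j=\mathbb E[g\mid z_j].$$

Splitting every cell indicator into its mean and a centered part shows that $g'$ is a finite sum of products of bounded one-variable functions. Each product has at least two centered factors. We bound the three parts separately.

*(i) The remainder.* The function $f-g$ is centered, is bounded by $b=2\|f\|_\infty$, and has variance at most $\eta^2$. Hence

$$\mathbb Ee^{t(f-g)}\le\min\{e^{|t|b},\ 1+\eta^2t^2e^{|t|b}/2\}\le e^{v't^2/2}\quad\text{for all }t,$$

provided that $\eta^2e^{2b^2/v'}\le v'$. (Use the first bound for $|t|\ge2b/v'$ and the second otherwise.)

Finner's inequality [20] states that $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^D)^{1/D}$ if the $F_i\ge0$ are functions of independent variables, each of which enters at most $D$ of them. With $D=N/\min_jn_j$, it gives

$$\log\mathbb Ee^{\langle T,X^{f-g}\rangle}\le\frac{v'n}{\min_jn_j}\frac{\|T\|^2}2\le v\frac{\|T\|^2}2.$$

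Here $v>0$ can be made arbitrarily small by the choice of $g$.

*(ii) The interactions.* For one product in $g'$, condition on all modes except two with centered factors. Its contribution to $\langle T,X^{g'}\rangle$ is $u^\top Ru'$, where $\|R\|^2=O(\|T\|^2/n)$. The entries of $u$ and $u'$ are independent, centered, and bounded by some $b_1$. With a standard Gaussian vector $\zeta$, two applications of Hoeffding's lemma give

$$\mathbb Ee^{u^\top Ru'}\le\mathbb Ee^{b_1\zeta^\top Ru'}\le\mathbb Ee^{b_1^4\|R^\top\zeta\|^2/2}=\det(I-b_1^4RR^\top)^{-1/2}\le e^{b_1^4\|R\|^2}$$

if $b_1^4\|R\|^2\le1/2$. By Hölder's inequality over the finitely many products, there is $c'>0$ such that $\log\mathbb Ee^{\langle T,X^{g'}\rangle}=O(\|T\|^2/n)$ for $\|T\|^2\le c'n$.

*(iii) The main effects.* Let $\nu$ be a distribution on the cells of mode $j$. Use a binary channel with $\mathbb P(w_j=1,z_j=\cdot)=s\nu$, and constant channels in the other modes. Since $\Gamma(\lambda g)=0$, the first-order terms as $s\downarrow0$ give

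$$\lambda^2(\mathbb E_\nu g_j)^2/2\le\alpha_j\mathrm{KL}(\nu\|\mu_j).$$

The Gibbs formula then yields $\mathbb Ee^{tg_j}\le\exp(\alpha_jt^2/(2\lambda^2))$.

Let $P_j$ be the orthogonal projection onto the arrays that depend only on $i_j$ and sum to zero. These subspaces are mutually orthogonal. We have

$$\sum_jX^{g_j}=X^\circ+m\mathbf e,\qquad X^\circ=\sum_jP_jX^{g_j},$$

where $\mathbf e$ is the constant array of unit norm and $\mathbb Em^2=O(1)$. Furthermore,

$$\langle T,P_jX^{g_j}\rangle=\sum_it_ig_j(z_{j,i})\quad\text{with}\quad\sum_it_i^2=\frac n{n_j}\|P_jT\|^2.$$

By independence, $\log\mathbb Ee^{\langle T,X^\circ\rangle}\le(1+o(1))\|T\|^2/(2\lambda^2)$.

Now apply Hölder's inequality with exponent $\lambda$ for (iii) and exponent $2\lambda/(\lambda-1)$ for each of (i) and (ii). For small $c$ and $\|T\|^2\le cn$,

$$\log\mathbb Ee^{\langle T,X-m\mathbf e\rangle}\le\Big(\frac1\lambda+\frac{2\lambda v}{\lambda-1}+o(1)\Big)\frac{\|T\|^2}2\le(1-d)\frac{\|T\|^2}2$$

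with some $d>0$, if $v$ is small and $n$ is large. Choose a constant $m_0$ so that $\mathcal A=\mathcal A_n\cap\{|m|\le m_0\}$ has probability at least $1/2$. Since

$$m_0\|T\|\le d\|T\|^2/2+m_0^2/(2d),$$

Lemma 3 applies with $C=e^{m_0^2/(2d)}$. It gives $e_0+e_1\ge1/(16C)$. ∎

If $f=\sum_{h=1}^H\prod_jz_j^{(h)}$ with square-integrable factors, then $\hat f=\sum_h\prod_j\mathbb E[z_j^{(h)}\mid w_j]$. In this case, the proof remains valid with $\theta$ restricted to rank at most $H$. The method is then VB matrix or tensor factorization with learned discrete priors on the rows of the factors, in the spirit of [21].

## 4 Analysis of VB-PCA

In this section, we turn from detection to dimensionality recovery, using the Gaussian priors of [1].

### 4.1 EVB Solution

Let $V\in\mathbb R^{L\times M}$ with $L\le M$, and write $\gamma_h=\gamma_h(V)$. EVB models $U=BA^\top$ with $H$ columns, where $1\le H\le L$. It puts a centered isotropic Gaussian prior on each column and learns its variance. The trial distribution makes $A$ and $B$ independent.

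For $L,M>0$, let $y_0$ be the unique positive zero of

$$\Psi(y)=y-L\log(1+y/L)-M\log(1+y/M).$$

In the notation of [1], $y_0=\kappa\sqrt{LM}$ with $\kappa>1$, and $\Psi(y)>0$ exactly when $y>y_0$. Define

$$\underline\gamma^2=\underline\gamma_{L,M}^2=\frac{(L+y_0)(M+y_0)}{y_0},\qquad\Delta_{L,M}(\gamma)=\begin{cases}\Psi(y(\gamma))/2&\text{if }\gamma\ge\underline\gamma,\\0&\text{otherwise,}\end{cases}$$

where $y(\gamma)$ is the larger root of $\gamma^2y=(L+y)(M+y)$.

**Proposition 1** ([1, Theorems 2 and 3]) *Given a noise variance $\sigma^2$, EVB retains the component $h\le H$ if and only if $\gamma_h\ge\sigma\underline\gamma$. Up to a term independent of $\sigma$, its free energy is*

$$F(\sigma)=LM\log\sigma+\frac{\|V\|^2}{2\sigma^2}-\sum_{h\le H}\Delta_{L,M}(\gamma_h/\sigma).\tag{8}$$

We denote the number of retained components by $\hat H$. Two other forms of $\Delta_{L,M}$ will be useful.

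**Lemma 4** *For $\gamma>0$,*

$$2\Delta_{L,M}(\gamma)=\max_{0\le p,q<1}\big\{\gamma^2pq+M\log(1-p)+L\log(1-q)\big\}\tag{9}$$

$$=\max_{y\ge0}\int_0^y\log\frac{\gamma^2s}{(L+s)(M+s)}\,ds.\tag{10}$$

(Proof) Both maxima are attained and are nonnegative. A positive maximum occurs at an interior stationary point. The stationary points of the two problems correspond through $p=y/(M+y)$ and $q=y/(L+y)$, where $\gamma^2y=(L+y)(M+y)$. Both objectives equal $\Psi(y)$ there. The integrand in (10) is positive only between the two roots, so a positive maximum occurs at the larger one. Its value is positive exactly when $\gamma>\underline\gamma$. ∎

By (9), $\underline\gamma^2$ is the minimum of $-(M\log(1-p)+L\log(1-q))/(pq)$ over $0<p,q<1$. It is therefore increasing and homogeneous of degree one in $(L,M)$.

The EVB gain is an instance of the optimal exponent (4).

**Corollary 1** *In (1), let $(n_1,n_2,n)=(L,M,M)$ with $L/M\to\alpha\in(0,1]$. Let $f=z_1^\top\Theta z_2$, where the $z_j$ are standard Gaussian vectors of fixed dimension and $\Theta=\mathrm{diag}(s_1\ge s_2\ge\dots>0)$. Then*

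$$\Gamma(f)=\sum_h\Delta_{\alpha,1}(s_h).$$

(Proof) Let $C_j$ be the covariance of $\mathbb E[z_j\mid w_j]$. The Gaussian maximum entropy bound gives $\mathsf I(z_j;w_j)\ge-\frac12\log\det(I-C_j)$. Let $q_h$ and $p_h$ be the decreasing eigenvalues of $C_1$ and $C_2$. The singular values of a matrix product are log-majorized by the products of the ordered singular values [22, Section 3.3]. Hence

$$\mathbb E\big[\mathbb E[f\mid w]^2\big]=\|C_1^{1/2}\Theta C_2^{1/2}\|^2\le\sum_hs_h^2p_hq_h.$$

With (9), this gives the upper bound. Adding independent Gaussian noise to each coordinate attains every choice of $(p_h,q_h)$ in (9). Quantizing these outputs does not increase the information, and it approximates the conditional means in $L^2$ as the quantization is refined. ∎

### 4.2 Perfect Recovery When the Noise Level Is Known

In this setting, the least favorable noise has an explicit form for finite $L$ and $M$.

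**Lemma 5** *(i) If $\mathcal E\in\mathcal N_1(1)$, then $\mathbb P(\gamma_1(\mathcal E)\ge\gamma)\le e^{-\Delta_{L,M}(\gamma)}$.*

*(ii) Let $3\le L\le M$, and let $u\in\mathbb R^L$ and $v\in\mathbb R^M$ be independent uniform unit vectors. The matrix that equals $\gamma uv^\top$ with probability $e^{-\Delta_{L-2,M-1}(\gamma)}$, and zero otherwise, belongs to $\mathcal N(1)$.*

(Proof) (i) Let $(p,q)$ attain (9). Use the prior $U=\gamma\sqrt{pq}\,ba^\top$ with $b\sim N(0,I/L)$ and $a\sim N(0,I/M)$. Let $\omega_b,\omega_a$ be the leading singular vectors of $\mathcal E$, and take the trial distribution

$$b\sim N(\sqrt q\,\omega_b,(1-q)I/L),\qquad a\sim N(\sqrt p\,\omega_a,(1-p)I/M).$$

Its KL divergence from the prior is $-\frac L2\log(1-q)-\frac M2\log(1-p)$. Its gain is therefore at least $\Delta_{L,M}(\gamma)$ when $\gamma_1(\mathcal E)\ge\gamma$. Lemma 1 and Markov's inequality prove the claim.

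(ii) We have $\mathbb Eu_1^{2m}=(2m-1)!!/\prod_{i=0}^{m-1}(L+2i)$, and similarly for $v_1$. By convexity, $\mathbb E(u^\top TT^\top u)^m\le\|T\|^{2m}\mathbb Eu_1^{2m}$. Thus

$$\mathbb E\langle T,\gamma uv^\top\rangle^{2m}\le(2m-1)!!\,\|T\|^{2m}R_m,\qquad R_m=\prod_{i=0}^{m-1}\frac{\gamma^2(2i+1)}{(L+2i)(M+2i)}.$$

The odd moments vanish, so it suffices to show that $\log R_m\le\Delta_{L-2,M-1}(\gamma)$ for all $m$.

Stirling's formula and the concavity of the logarithm give

$$\log(2m-1)!!\le\tfrac12\log2+\tfrac12\int_0^{2m}\log s\,ds,\qquad\sum_{i<m}\log(M+2i)\ge\tfrac12\int_0^{2m}\log(M-1+s)\,ds.$$

The second bound, with $\log x-\log(x-1)\ge1/x$, also gives

$$\sum_{i<m}\log(L+2i)\ge\tfrac12\int_0^{2m}\log(L-2+s)\,ds+\tfrac12\log\Big(1+\frac{2m}{L-1}\Big).$$

By (10), the claim holds whenever $2m\ge L-1$, that is, for $m\ge\lfloor L/2\rfloor$.

The factors of $R_m$ have the form $\gamma^2s/((L-1+s)(M-1+s))$ with $s=2i+1$. This expression increases for $s\le L-1$. Hence $\log R_m$ is convex on $0\le m\le\lfloor L/2\rfloor$. Since $\log R_0=0$, the claim holds on this range too. ∎

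Now let $V=U^*+\mathcal E$, where $U^*$ is deterministic, has rank $H^*$, and has singular values $\gamma_h^*$.

**Theorem 2** *(a) Let $\mathcal E\in\mathcal N_1(\sigma_*)$ and $H\ge H^*$. Run EVB with $\sigma=(1+\varepsilon)\sigma_*$, where $\varepsilon>0$. Then*

$$\mathbb P(\hat H>H^*)\le(1+\varepsilon)^{-\sqrt{LM}}.$$

*If $H^*\ge1$ and $\gamma^*_{H^*}\ge\sigma\underline\gamma+\sigma_*(6\sqrt{H^*}+3\sqrt t)$, then $\mathbb P(\hat H<H^*)\le e^{-t}$.*

*(b) Let $0\le h\le L-3$ and $\gamma>0$. For any rank estimator, let $e_0$ and $e_1$ be its worst error probabilities at ranks $h$ and $h+1$, over noise in $\mathcal N(\sigma_*)$ and signals whose nonzero singular values are at least $\gamma$. Then*

$$e_0\ge(1-e_1)\exp\big(-\Delta_{L-h-2,\,M-h-1}(\gamma/\sigma_*)\big).$$

*In particular, $e_0+e_1\ge1$ if $\gamma\le\sigma_*\underline\gamma\sqrt{1-(h+2)/L}$.*

(Proof) Normalize $\sigma_*=1$.

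(a) By Weyl's inequality, $\gamma_{H^*+1}(V)\le\gamma_1(\mathcal E)$. Substituting $y=y_0$ in (10) gives

$$\Delta_{L,M}((1+\varepsilon)\underline\gamma)\ge y_0\log(1+\varepsilon).$$

Lemma 5(i) now proves the first claim.

Let $\mathcal E'$ be the $H^*\times H^*$ compression of $\mathcal E$ to the singular subspaces of $U^*$. Then $\gamma_{H^*}(V)\ge\gamma^*_{H^*}-\gamma_1(\mathcal E')$. The unit sphere in $\mathbb R^{H^*}$ has a $1/4$-net of size at most $9^{H^*}$, and $\gamma_1(\mathcal E')$ is at most twice the maximum of $b^\top\mathcal E'a$ over net points. Therefore

$$\mathbb P(\gamma_1(\mathcal E')>x)\le81^{H^*}e^{-x^2/8}.\tag{11}$$

Taking $x=6\sqrt{H^*}+3\sqrt t$ proves the second claim.

(b) Let $U_0$ have $\gamma I_h$ in its upper left corner and zeros elsewhere. Let $W$ consist of $\gamma uv^\top$ in the complementary $(L-h)\times(M-h)$ block. The matrix $U_0+W$ is a rank-$(h+1)$ signal with zero noise, so the estimator returns $h+1$ on it with probability at least $1-e_1$. By Lemma 5(ii), the same observation arises from the signal $U_0$, under an admissible noise, with probability $\exp(-\Delta_{L-h-2,M-h-1}(\gamma))$. The last claim follows from the monotonicity and homogeneity of $\underline\gamma^2$. ∎

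Let $L\to\infty$, with any $M\ge L$ and with ranks $o(L)$. Taking $\varepsilon=L^{-1/2}$ and $t=\sqrt L$ shows that EVB recovers the dimensionality once the signals exceed $(1+o(1))\sigma_*\underline\gamma$. Below $(1-o(1))\sigma_*\underline\gamma$, no estimator distinguishes consecutive ranks better than guessing in the worst case. Thus $\sigma_*\underline\gamma$ is the minimax threshold.

### 4.3 Perfect Recovery When the Noise Variance Is Unknown

As in [1], we estimate the variance by a local search on (8). We use the point at which a descent from large $\sigma$ stops:

$$\hat\sigma=\inf\{s>0:F\text{ is increasing on }[s,\infty)\}.$$

Let $L/M\to\alpha\in(0,1]$. For $0\le\rho\le1$, define

$$J=-\log(1-p)-\alpha\log(1-q)-\log(1-x^2),$$

$$\chi(\rho)=\inf_{0<p,q<1,\ 0\le x<1}\frac{\sqrt J-x\sqrt{\rho(1-p)(1-q)}}{\sqrt{pq}}.$$

Then $\chi(0)=\lim\underline\gamma/\sqrt M$. As a function of $\sqrt\rho$, $\chi$ is a nonnegative infimum of nonincreasing affine functions, so it is nonincreasing and continuous. Taking a small $x>0$ at the minimizer for $\chi(0)$ shows that $\chi(1)<\chi(0)$. Consequently, the equation

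$$\chi(\rho_c)=\sqrt{\rho_c}\,\chi(0)$$

has a unique solution $\rho_c\in(0,1)$. Numerical evaluation gives $\rho_c\approx0.90$ for $\alpha=1$.

**Theorem 3** *Let $L,M\to\infty$ with $L/M\to\alpha\in(0,1]$. Consider noise such that $\mathcal E\in\mathcal N_1(\sigma_*)$ and $\|\mathcal E\|^2/(LM)\to\rho\sigma_*^2$ in probability, where $\sigma_*$ and $\rho\in(0,1]$ are unknown. Run EVB with $\sigma=\hat\sigma$.*

*(a) Suppose that $\rho>\rho_c$, $H\ge H^*$ and $H^*=o(L)$. Then $\hat\sigma^2\to\rho\sigma_*^2$ in probability. If, in addition, $H^*=0$ or $\gamma^*_{H^*}\ge(1+\varepsilon)\sqrt\rho\,\sigma_*\underline\gamma$ for a fixed $\varepsilon>0$, then $\mathbb P(\hat H=H^*)\to1$.*

*(b) If $\rho<\rho_c$, there is such a noise for which $U^*=0$ gives $\hat H\ge1$ with probability one for all large $L$.*

(Proof) Normalize $\sigma_*=1$, and let

$$D(c,\rho)=\sqrt M\,\mathrm{diag}(c,\sqrt\rho,\dots,\sqrt\rho)\in\mathbb R^{L\times M}.$$

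For independent uniform unit vectors $a$ and $b$,

$$b^\top Da/\sqrt M=ca_1b_1+\xi\sqrt{\rho(1-a_1^2)(1-b_1^2)}.$$

Here $a_1,b_1,\xi$ are independent, with densities proportional to $(1-s^2)^{(M-3)/2}$, $(1-s^2)^{(L-3)/2}$ and $(1-s^2)^{(M-4)/2}$. For $t>0$, Laplace's method gives

$$\frac1M\log\mathbb Ee^{t\sqrt M\,b^\top Da}\to\Lambda(t)=\max_{0\le p,q,x<1}\{tm-J/2\},\tag{12}$$

where $m=c\sqrt{pq}+x\sqrt{\rho(1-p)(1-q)}$. By convexity, the convergence is locally uniform in $t$.

(a) We first bound the noise. Fix $c>\chi(\rho)$. For some $\rho'<\rho$ and some $(p,q,x)$, the quantity $m$ associated with $D(c,\rho')$ exceeds $\sqrt J$. Taking $t=m$ gives $\Lambda(t)>t^2/2$. Consider

$$Z(V)=\mathbb E_{a,b}\exp(t\sqrt M\,b^\top Va-Mt^2/2).$$

The expectation over $a$ is a power series in $b^\top VV^\top b$ with nonnegative coefficients. Hence $Z$ is a convex, increasing, orthogonally invariant function of $VV^\top$.

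Average $\mathcal E\mathcal E^\top$ over the rotations that fix its leading eigenvector. By convexity, this does not increase $Z$. It replaces all the other eigenvalues by

$$\frac{\|\mathcal E\|^2-\gamma_1(\mathcal E)^2}{L-1}.$$

This exceeds $\rho'M$ with probability tending to one, because $\gamma_1(\mathcal E)^2=O_P(M)$ by Lemma 5(i). If also $\gamma_1(\mathcal E)\ge c\sqrt M$, then $Z(\mathcal E)\ge Z(D(c,\rho'))$, which tends to infinity by (12). Since $\mathbb EZ(\mathcal E)\le1$, we obtain $\mathbb P(\gamma_1(\mathcal E)\ge c\sqrt M)\to0$.

As $\rho>\rho_c$, there is therefore $\eta>0$ such that, with probability tending to one,

$$\gamma_{H^*+1}(V)\le\gamma_1(\mathcal E)\le(1-\eta)\sqrt\rho\,\underline\gamma.\tag{13}$$

Next we locate $\hat\sigma$. The function $F$ is continuous. Except at finitely many points, (8) and (10) give

$$\sigma F'(\sigma)=LM-\sum_{h=1}^Ld_h,\qquad d_h=\begin{cases}L+M+LM/y(\gamma_h/\sigma)&\text{if }h\text{ is retained,}\\\gamma_h^2/\sigma^2&\text{otherwise.}\end{cases}\tag{14}$$

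We have $0\le d_h\le\gamma_h^2/\sigma^2$ for all $h$, and $d_h\le\underline\gamma^2$ for $h\le H$.

Put $\tau^2=(LM)^{-1}\sum_{h>H^*}\gamma_h^2$. Weyl's inequalities give

$$\|\mathcal E\|^2-2H^*\gamma_1(\mathcal E)^2\le LM\tau^2\le\|\mathcal E\|^2,$$

so $\tau^2\to\rho$ in probability. By (14), $F'>0$ when

$$\sigma^2>\frac{\tau^2}{1-H^*\underline\gamma^2/(LM)}=(1+o(1))\tau^2.$$

For $\sigma$ slightly below $\tau$, (13) shows that all $h>H^*$ are discarded. Hence $\sigma F'\le LM(1-\tau^2/\sigma^2)<0$ there. It follows that $\tau\le\hat\sigma\le(1+o(1))\tau$ with probability tending to one.

Now (13) gives $\hat H\le H^*$. By (11), $\gamma_{H^*}(V)\ge\gamma^*_{H^*}-o_P(\sqrt M)$, so the signal condition gives $\hat H\ge H^*$.

(b) Choose $c$ with $\sqrt\rho\,\chi(0)<c<\chi(\rho)$. Let $\mathcal E=O_1D(c,\rho)O_2^\top$, where $O_1,O_2$ are independent Haar orthogonal matrices. Then $\|\mathcal E\|^2/(LM)\to\rho$ and $\gamma_1(\mathcal E)=c\sqrt M$. By symmetry, $\mathcal E\in\mathcal N_1(1)$ follows from

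$$\mathbb Ee^{t\sqrt M\,b^\top Da}\le e^{Mt^2/2}\quad\text{for all }t>0.\tag{15}$$

For $t\ge2c$, this holds because $|b^\top Da|\le c\sqrt M$.

For $t^2\le\alpha/(4c^2)$, we use that the even moments of $\sqrt Ma_1$ and $\sqrt Lb_1$ are at most those of a standard Gaussian. For large $L$, the left side of (15) is at most

$$\mathbb Ee^{Mt^2(\rho+c^2b_1^2)/2}\le e^{Mt^2\rho/2}(1-Mt^2c^2/L)^{-1/2}\le e^{Mt^2(\rho+2c^2/L)/2}\le e^{Mt^2/2}.$$

For the remaining compact range of $t$, we use (12). Since $c<\chi(\rho)$, we have $m<\sqrt J$ unless $m=0$. The identity

$$tm-J/2=t^2/2-(t-m)^2/2-(J-m^2)/2$$

then shows that $\Lambda(t)<t^2/2$ for every $t>0$. This proves (15) for large $L$.

Finally, (14) implies $\hat\sigma^2\le\|V\|^2/(LM)\to\rho$. Hence $\gamma_1=c\sqrt M>\hat\sigma\underline\gamma$ for large $L$. ∎

The case $\rho=1$ is always covered by (a), whatever the dependence. The signal condition is stronger than the one for independent noise in [1], but its constant cannot be lowered here. Gaussian noise confined to the orthogonal complements of the signal subspaces leaves the signal singular values unchanged, so weaker components are discarded.

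## 5 Discussion

Here, we discuss the scope of the optimality and what it says about sparsity.

### 5.1 Scope of the Optimality

Our optimality statements concern the worst case over sub-Gaussian noise. If the entries are known to be independent, the Marčenko–Pastur rule detects weaker components, as observed in [1]. For a fixed aspect ratio and large $L$, however, Lemma 5(ii) gives a noise of the same sub-Gaussian level under which that rule fails with probability one. The gap between the two thresholds is the price of dropping independence.

Theorem 1 concerns the global optimum of the free energy, and we do not give an efficient algorithm for it. Theorems 2 and 3 need only an SVD and, for Theorem 3, a one-dimensional search. Minimax optimality is claimed only when the noise level is known. Theorem 3 determines the range of validity of the self-tuned method.

### 5.2 Origin of Exact Sparsity

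Lemma 5 characterizes the sparsity of VB-PCA without reference to an approximation. Up to a relative error $O(1/L)$ in the threshold, EVB discards a component exactly when a randomly rotated copy of that component is itself admissible noise.

Lemma 2 explains the role of the independence constraint. The bound on the cost of imitating a signal is an optimization over all joint distributions of the latent variables, and to leading order it reduces to factorized ones. Indeed, Lemmas 1–3 show that, for *any* sequence of priors $\pi_n$ and any $\eta>0$,

$$\mathbb P\big(\log Z_{\pi_n}(X)\ge n(\Gamma(f)+\eta)\big)\to0.$$

Thus, to leading order, exact Bayesian inference extracts no more evidence from the signal alone than mean-field VB does. Any further evidence it finds in $X+\mathcal E$ depends on the particular noise and cannot be guaranteed over the class (2).

## 6 Conclusion

We studied VB under sub-Gaussian noise with arbitrary dependence. For the latent variable arrays (1) and a known noise level, the mean-field free energy gives the optimal error exponent and, for bounded models, the exact threshold for perfect detection. For PCA with sublinear rank and a known noise level, the EVB threshold is asymptotically minimax for dimensionality recovery. For a fixed aspect ratio, we also found the critical noise power above which recovery is preserved when the variance is estimated.

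## References

[1] S. Nakajima, R. Tomioka, M. Sugiyama, and S. D. Babacan. Perfect dimensionality recovery by variational Bayesian PCA. In *NIPS*, 2012.

[2] S. Nakajima, R. Tomioka, M. Sugiyama, and S. D. Babacan. Condition for perfect dimensionality recovery by variational Bayesian PCA. *JMLR*, 16, 2015.

[3] F. Zhang and C. Gao. Convergence rates of variational posterior distributions. *Annals of Statistics*, 48, 2020.

[4] D. Pati, A. Bhattacharya, and Y. Yang. On statistical optimality of variational Bayes. In *AISTATS*, 2018.

[5] C. Zhong, S. Mukherjee, and B. Sen. Variational inference for latent variable models in high dimensions. arXiv:2506.01893, 2025.

[6] B. Liu, J. Wang, and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.

[7] B. Ghorbani, H. Javadi, and A. Montanari. An instability in variational inference for topic models. In *ICML*, 2019.

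[8] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[9] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

[10] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29, 2024.

[11] I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.

[12] S. Dartois and B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.

[13] M. Larsson, A. Ramdas, and J. Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974, 2025.

[14] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163, 1999.

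[15] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[17] V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *STOC*, 2019.

[18] P. Rigollet and J.-C. Hütter. High-dimensional statistics. Lecture notes, arXiv:2310.19244, 2023.

[19] G. Govaert and M. Nadif. An EM algorithm for the block mixture model. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27, 2005.

[20] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

[21] W. Wang and M. Stephens. Empirical Bayes matrix factorization. *JMLR*, 22, 2021.

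[22] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.
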